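# Second-order minimax asymptotics for manifold estimation under Hausdorff loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A closed $d$-dimensional submanifold of $\mathbb R^D$ with reach at least $\kappa$ is to be estimated from $n$ noiseless observations whose density lies between constants $b$ and $B$. Kim and Zhou (2015) showed that the minimax Hausdorff risk has order $(\log n/n)^{2/d}$. Under a nondegeneracy condition on the model, we expand this risk to second order. For $d\ge2$ the second term is positive, and its relative order is exactly $(\log n)^{-1/d}$. If moreover $D=d+1$, we prove that its coefficient converges and give a variational formula for the limit. For curves the second term is negative, and the risk equals $(\log n-\log\log n+O(1))^2/(16\kappa b^2n^2)$.

**MSC 2020 subject classifications:** Primary 62C20, 62G05; secondary 60D05.

**Keywords and phrases:** manifold estimation, second-order minimax risk, convex hull testing, maximal spacing.

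## 1. Introduction

Let $Y_1,\dots,Y_n\in\mathbb R^D$ be independent draws from a distribution $Q$ whose support is an unknown $d$-dimensional manifold $\mathsf M$, with $d<D$. We study the minimax risk

$$\mathcal R_n=\inf_{\hat{\mathsf M}}\sup_{Q\in\mathcal Q}\mathbb E_{Q^n}H(\hat{\mathsf M},\mathsf M),$$

where $H$ is the Hausdorff distance. In the model $\mathcal Q$, the reach of $\mathsf M$ is at least $\kappa$ and the density of $Q$ lies in $[b,B]$.

Genovese et al. (2012b) bounded $\mathcal R_n$ above by a multiple of $(\log n/n)^{2/d}$, and Kim and Zhou (2015) proved a lower bound of the same order. Aamari and Levrard (2018, 2019) attained this rate with a computable estimator and treated smoother manifolds. Divol (2021) constructed an adaptive estimator. He also obtained a risk bound of the form $C\kappa^{-1}(\log n/(nb\omega))^{2/d}$, where $C$ is an absolute constant and $\omega$ is the volume of the unit ball of $\mathbb R^d$.

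These results rest on one picture: the sample leaves holes of volume about $\log n/(nb)$, and a hole can hide a bump. The size of the largest hole is known very precisely (Janson, 1986), so one might expect it to govern the finer behavior of $\mathcal R_n$ as well.

Our contribution is the second term of $\mathcal R_n$, which shows that it does not. Under the nondegeneracy condition (A) of Section 2, we prove

$$\mathcal R_n=\frac1{4\kappa}\Big(\frac{\log n}{nb\omega}\Big)^{2/d}(1+\Delta_n),\tag{1}$$

where

- $\Delta_n$ is eventually positive and of exact order $(\log n)^{-1/d}$ if $d\ge2$;
- $\Delta_n\sim2\sigma(\omega/\log n)^{1/d}$ if $d\ge2$ and $D=d+1$, with $\sigma$ given by (2);
- $\Delta_n=-(2\log\log n+O(1))/\log n$ if $d=1$.

Like Kim and Zhou, we use the test between two convex hulls of Le Cam (1973), and we place many bumps on a flat part of a base manifold, a device that goes back to the single bump of Genovese et al. (2012a). For $d\geq 2$ our mixtures randomize the rim of each bump. The logarithm of the resulting affinity has a volume term and a surface term, and we identify the latter by cutting and pasting, as is done for surface tensions in statistical mechanics.

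Several other ideas are borrowed. The link between sharp sup-norm risks and optimal recovery is due to Korostelev (1993) and Donoho (1994). Estimators built from tests come from Le Cam (1973), Birgé (1983) and Donoho and Liu (1991). The entropy argument in Lemma 5 follows the one by which Arias-Castro et al. (2005) count random points on smooth surfaces.

Section 2 states the theorems. Section 3 derives them from a series of lemmas, which are proved in Section 4.

## 2. Main theorems

We work in the noiseless model of Kim and Zhou. The reach of a set is the supremum of the $r$ such that every point within distance $r$ has a unique nearest point in the set. Fix a compact set $\mathcal K\subset\mathbb R^D$ and constants $\kappa>0$ and $0<b<B<\infty$. Let $\mathcal M(\kappa)$ be the class of compact $d$-dimensional $C^1$ submanifolds without boundary that lie in $\mathcal K$ and have reach at least $\kappa$. The model $\mathcal Q$ consists of the distributions on members of $\mathcal M(\kappa)$ whose density with respect to $d$-dimensional volume lies in $[b,B]$. We assume:

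**(A)** Some $\mathsf M_0\in\mathcal M(\kappa)$ lies in the interior of $\mathcal K$, has reach strictly larger than $\kappa$, contains a flat $d$-dimensional disc, and satisfies $b\operatorname{vol}(\mathsf M_0)<1<B\operatorname{vol}(\mathsf M_0)$.

Some such condition is needed, since otherwise the model may be empty. The base manifold of Kim and Zhou, the boundary of a thickened flat disc, has the required shape. Only our lower bounds use (A).

Put $\beta=B/b$ and define $r_n$ and $\rho_n\ge0$ by

$$r_n=\Big(\frac{\log n}{\omega}\Big)^{1/d},\qquad \mathcal R_n=\frac{\rho_n^2}{4\kappa(nb)^{2/d}}.$$

The intuition is as follows. In units where the sample has intensity one, the largest holes have radius about $r_n$. A bump of radius $R$ with second derivatives bounded by one can have height $R^2/4$. Thus $\rho_n$ is the radius of the largest bump that can be hidden from the statistician.

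For $d\ge2$, the difference $\rho_n-r_n$ is governed by a testing problem at the rim of the bump. Let $\Omega\subset\mathbb R^d$ be a compact set, called the *window*. A *pair* $\theta=(g,\lambda)$ consists of a continuous function $g$ and a measurable $\lambda:\Omega\to[1,\beta]$. Let $P_\theta$ be the law of $\{(x,g(x)):x\in X\}$, where the *design* $X$ is a Poisson process on $\Omega$ with intensity $\lambda$.

Given a class $\mathcal F$ of real functions, we call $P_+,P_-$ *mixtures for* $\mathcal F$ if $P_\pm$ is a mixture of laws $P_{g,\lambda}$ with $\pm g\in\mathcal F$. Their affinity $|P_+\wedge P_-|$ is the mass of their largest common minorant. Let $\operatorname{Aff}(\mathcal F)$ be the supremum of this affinity over all mixtures for $\mathcal F$.

Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $p(t,y)=p(t)=t_+^2/2$. A *block* consists of numbers $0<L\le T$ and $K\ge1$ and a finite union $S\subset\mathbb R^{d-1}$ of disjoint congruent closed cubes. Its window is $[-T,L]\times S$. Its class $\mathcal F$ consists of the functions $g=p+u$ on $\mathbb R^d$ with

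$$\operatorname{Lip}(\nabla g)\le K,\qquad u=0\text{ outside }[-T,T]\times S,\qquad \partial_tu(L,\cdot)\ge0.$$

With $|S|$ denoting volume, set

$$\sigma=\sigma(d,\beta)=\sup_{\text{blocks}}\Big\{\frac LK+\frac{\log\operatorname{Aff}(\mathcal F)}{|S|}\Big\}.\tag{2}$$

**Theorem 1.** *Let $d\ge2$ and assume (A). There are constants $0<c_d\le C_d<\infty$, depending only on $d$, such that $c_d\le\sigma\le C_d$ and the following hold.*

*(i) For every $D>d$,*
$$\sigma\le\liminf_{n\to\infty}(\rho_n-r_n)\le\limsup_{n\to\infty}(\rho_n-r_n)\le C_d.$$

*(ii) If $D=d+1$, then $\rho_n-r_n\to\sigma$. That is,*
$$\mathcal R_n=\frac{1}{4\kappa(nb)^{2/d}}\Big\{\Big(\frac{\log n}{\omega}\Big)^{1/d}+\sigma+o(1)\Big\}^2.$$

**Remark 1** (Bumps that contain observations). For a uniform density $b$ on a smooth closed manifold, the rescaled radius $\varrho$ of the largest hole satisfies $\omega\varrho^d=\log n+(d-1)\log\log n+O_P(1)$ (Janson, 1986). By Theorem 1, $\omega\rho_n^d-\log n$ has the much larger order $(\log n)^{1-1/d}$. The reason is that a bump need not be empty to be hidden. Spending a fraction $\epsilon$ of the curvature at the rim on random wrinkles costs order $\epsilon$ in radius. In return, it masks isolated observations up to a depth of order $\sqrt\epsilon$.

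For curves the correction has the opposite sign.

**Theorem 2.** *Let $d=1$ and $D\ge2$, and assume (A). Then*
$$\mathcal R_n=\frac{(\log n-\log\log n+O(1))^2}{16\kappa b^2n^2}.$$

**Remark 2** (Beating the longest gap). Under a uniform density $b$, the longest gap has rescaled length $\log n+O_P(1)$. The curve, however, is fixed before the gaps are drawn. Our estimator bends in the direction of the curvature observed just before a long gap. It then errs badly only if the curvature changes close to where the gap starts. This alignment costs a factor of order $1/\log n$ in probability.

**Remark 3** (Scope). For $d\ge2$ and $D>d+1$ we determine the sign and order of the second term, but we do not prove that $\rho_n-r_n$ converges. We have no closed form for $\sigma$. The estimators use the model constants, and we make no claim of computational efficiency.

## 3. Proof of main results

The proof has four steps: (i) basic facts on tests and affinities, (ii) the affinity of one bump up to surface order, (iii) the passage between manifolds and Poisson designs, and (iv) an interpolation rule for curves.

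Below, $\mathsf B_r$ is the closed ball of radius $r$ about the origin of $\mathbb R^d$. Derivatives are measured in operator norm, and bounds on second derivatives hold almost everywhere. The positive constants $c,C$ may change from line to line and never depend on $n$, $R$ or $Q$.

### 3.1. Tests and affinities

Affinity does not decrease when one Markov kernel is applied to both laws. The affinity of two product measures is at least the product of the affinities of their factors. We also need the following form of Le Cam's theorem. Pairs carry the uniform topology for $g$ and the weak\* topology for $\lambda$.

**Lemma 3.** *Let $\Theta_+,\Theta_-$ be nonempty compact sets of pairs on one window. Suppose that any mixture over $\Theta_+$ and any mixture over $\Theta_-$ have affinity at most $\alpha>0$. Then some nonrandomized test between $\Theta_+$ and $\Theta_-$ has all error probabilities at most $4\alpha$.*

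### 3.2. The affinity of one bump

We use two classes of real functions with $\operatorname{Lip}(\nabla g)\le1$, both with window $\mathsf B_{2R}$.

- $\mathcal B(R)$ consists of those $g$ on $\mathbb R^d$ that vanish outside $\mathsf B_{2R}$ and have $g(0)=R^2/4$ and $\nabla g(0)=0$.
- $\mathcal P(R)$ consists of those $g$ on $\mathsf B_{2R}$ with $g(y)\ge R^2/4-|y|^2/2$ for all $y$.

The class $\mathcal P(R)$ is convex and contains the restrictions of the members of $\mathcal B(R)$. Let $g\in\mathcal P(R)$, $|x|\le2R$ and $|v|\le R$. Comparing the lower bound on $g(x/2-v)$ with Taylor's upper bound from $x$ gives

$$F_g(x):=g(x)-\tfrac12\langle\nabla g(x),x\rangle\ \ge\ \frac{R^2-|x|^2}{4}+\langle\nabla g(x),v\rangle-|v|^2.\tag{3}$$

In Lemmas 4–7 we assume $d\ge2$.

**Lemma 4.** *We have $\sigma\ge c_d>0$.*

**Lemma 5.** *Let $1\le L<R$. There is an event $E$, depending only on the design in $\{|x|<R-L\}$, that occurs whenever some $h\in\mathcal P(R)$ vanishes on the design. For every pair $\theta$,*
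$$P_\theta(E)\le\pi_{R,L}:=\exp\{-\omega(R-L)^d+CL^{-1/3}R^{d-1}\},$$
*where $C$ depends only on $d$.*

**Lemma 6.** *We have* $\ \liminf_{R\to\infty}R^{1-d}\{\log\operatorname{Aff}(\mathcal B(R))+\omega R^d\}\ge d\omega\sigma$.

These lemmas show that $\sigma$ is finite. If $P_\pm$ are mixtures for $\mathcal P(R)$, then $P_+\wedge P_-$ is carried by the set

$$\mathcal C=\{\text{data lying on the graphs of some }g_+\in\mathcal P(R)\text{ and some }g_-\in-\mathcal P(R)\}.\tag{4}$$

This set is Borel because $\mathcal P(R)$ is a countable union of compact sets. On $\mathcal C$, the function $(g_+-g_-)/2\in\mathcal P(R)$ vanishes on the design, so $\mathcal C\subset E$. Hence $\operatorname{Aff}(\mathcal B(R))\le\operatorname{Aff}(\mathcal P(R))\le\pi_{R,1}$, and Lemma 6 yields $\sigma\le C_d$.

The next lemma is the converse of Lemma 6.

**Lemma 7.** *We have* $\ \limsup_{R\to\infty}R^{1-d}\{\log\operatorname{Aff}(\mathcal P(R))+\omega R^d\}\le d\omega\sigma$.

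Consequently, for fixed $s$ and $R=r_n+s$, both $\operatorname{Aff}(\mathcal B(R))$ and $\operatorname{Aff}(\mathcal P(R))$ have the form

$$n^{-1}\exp\{(\sigma-s+o(1))\,d\omega\,r_n^{d-1}\}.\tag{5}$$

### 3.3. From manifolds to Poisson designs

The next two lemmas hold for all $1\le d<D$. Put $n'=n+n^{2/3}$.

**Lemma 8.** *Assume (A). There is $c_0>0$ such that the following holds for large $n$. Let $N\le c_0n/\log n$. For $i\le N$, let $0<R_i\le2r_n$, and let $P^i_\pm$ be mixtures for $\mathcal B(R_i)$ with affinity $A_i$. Then there is a prior on $\mathcal Q$ under which, for every estimator and every $R>0$,*
$$\mathbb P\Big(H(\hat{\mathsf M},\mathsf M)<\frac{R^2}{4\kappa(n'b)^{2/d}}\Big)\le\frac1n+3n\exp\Big(-\frac14\sum_{i:R_i\ge R}A_i\Big).$$
*The factor $3n$ can be omitted if $P^i_\pm=P_{\pm g_i,1}$ for fixed functions $g_i$.*

Let $\Lambda=(\log n)^3$. Let $\Theta_n$ be the compact set of pairs on $\mathsf B_{\Lambda^3}$ with

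$$g:\mathsf B_{\Lambda^3}\to\mathbb R^{D-d},\qquad \operatorname{Lip}(\nabla g)\le1,\qquad g(0)=0,\qquad \|\nabla g(0)\|\le\Lambda^2.$$

On $\mathsf B_\Lambda$ these functions satisfy $|g|\le2\Lambda^3$ and $\|\nabla g\|\le2\Lambda^2$. We always project the values of an estimator $\hat g$ onto the ball of radius $2\Lambda^3$, which cannot increase its error on $\mathsf B_\Lambda$. Define

$$\mathcal E(\hat g,\gamma)=\sup_{\theta\in\Theta_n}\mathbb E_\theta\Big(\sup_{\mathsf B_\Lambda}|\hat g-g|-\gamma\Big)_+.$$

**Lemma 9.** *For every estimator $\hat g$ and every $\gamma>0$,*
$$\rho_n^2/4\le(1+C/\log n)\,\gamma+Cn\Lambda^{-d}\mathcal E(\hat g,\gamma)+o(1).$$

### 3.4. Interpolation across a gap

**Lemma 10.** *Let $d=1$ and $\ell=\log n-\log\log n$. Some estimator satisfies $\mathcal E(\hat g,\ell^2/16)\le C\Lambda e^{-\ell}$.*

### 3.5. Proofs of the theorems

*Proof of Theorem 1.* The bounds on $\sigma$ were obtained in Section 3.2. Note that $r_n^{d-1}\ge c\sqrt{\log n}$, so $\exp(cr_n^{d-1})$ outgrows every power of $\log n$.

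*Lower bound.* Fix $s<\sigma$ and put $R=r_n+s$. Apply Lemma 8 with $N=\lfloor c_0n/\log n\rfloor$ and all $R_i=R$. By (5) we can take $A_i\ge n^{-1}\exp(cr_n^{d-1})$. Then $\sum_iA_i/\log n\to\infty$, and the probability in Lemma 8 is eventually at most $2/n$. Hence $\rho_n\ge R(1-O(n^{-1/3}))=r_n+s-o(1)$.

*Reduction of the upper bounds to one point.* Let $R=r_n+s$. Suppose that for each $x_0\in\mathsf B_\Lambda$ we can estimate $g(x_0)$ so that, uniformly in $x_0$ and $\theta\in\Theta_n$,

$$P_\theta\big(|\hat g(x_0)-g(x_0)|>R^2/4+3\big)\le\Lambda^Cn^{-1}\exp(-cr_n^{d-1}).\tag{6}$$

Do this on a $\Lambda^{-3}$-net of $\mathsf B_\Lambda$ with at most $\Lambda^C$ points, and elsewhere use the estimate at the nearest net point. Then $n\,\mathcal E(\hat g,R^2/4+4)\to0$, and Lemma 9 gives $\rho_n\le r_n+s+o(1)$. It remains to prove (6) for the appropriate $s$.

*Upper bound in (i).* Consider the values at $x_0$ of all functions in $\Theta_n$ that interpolate the data. They form a compact set containing the true value. Let $\hat g(x_0)$ and $\varrho$ be the center and radius of its smallest enclosing ball.

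The center is a convex combination of points of the set that lie on the boundary of the ball. So there are interpolants $g_j$, unit vectors $e_j$ and convex weights $\mu_j$ with
$$g_j(x_0)=\hat g(x_0)+\varrho e_j,\qquad\sum_j\mu_je_j=0.$$
The function $h=\sum_j\mu_j\langle e_j,g_j\rangle$ vanishes on the design, has $\operatorname{Lip}(\nabla h)\le1$, and satisfies $h(x_0)=\varrho$. With $z=\nabla h(x_0)\in\mathsf B_{2\Lambda^2}$,
$$h(x_0+y)\ge\varrho+\langle z,y\rangle-|y|^2/2\ge\varrho-|y-z|^2/2.$$

Fix a $\Lambda^{-3}$-net $\mathcal N$ of $\mathsf B_{2\Lambda^2}$ with at most $\Lambda^C$ points. If $\varrho>R^2/4+1$, then $h(x_0+z'+\cdot)\in\mathcal P(R)$ for some $z'\in\mathcal N$. By Lemma 5 this has probability at most $\Lambda^C\pi_{R,1}$. Thus (6) holds when $s$ is a sufficiently large constant depending only on $d$.

*Upper bound in (ii).* Now $g$ is real valued. Fix $s>\sigma$. For $v\in\mathbb Z$ and $w\in\mathcal N$, define the compact cell
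$$\Theta(v,w)=\{\theta\in\Theta_n:|g(x_0)-v|\le1,\ |\nabla g(x_0)-w|\le\Lambda^{-3}\}.$$
At most $\Lambda^C$ cells are nonempty, and they cover $\Theta_n$.

Take two nonempty cells $\Theta(v_\pm,w_\pm)$ with $v_+-v_-\ge R^2/2+4$. Let $\bar g(y)$ be the average of the two affine functions $v_\pm+\langle w_\pm,y\rangle$, and put $z=(w_+-w_-)/2$. For $g$ in the cell with sign $\pm$ and $|y|\le3\Lambda^2$,
$$\pm\{g(x_0+y)-\bar g(y)\}\ge\frac{v_+-v_-}2+\langle z,y\rangle-\frac{|y|^2}2-2\ge\frac{R^2}4-\frac{|y-z|^2}2.$$
Subtracting $\bar g$, recentering at $x_0+z$ and restricting to $\mathsf B_{2R}$ are operations on the data. Therefore mixtures over the two cells have affinity at most $\operatorname{Aff}(\mathcal P(R))$.

For every two such cells, run the test of Lemma 3 and discard the rejected cell. Let $\hat g(x_0)$ be the midrange of the values $v$ of the surviving nonempty cells, or zero if none survives. Surviving values differ by less than $R^2/2+4$. So the error is at most $R^2/4+3$ whenever a fixed cell containing $\theta$ survives. That cell is discarded with probability at most $4\Lambda^C\operatorname{Aff}(\mathcal P(R))$, and (5) gives (6). ∎

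*Proof of Theorem 2.* Lemmas 9 and 10 give $\rho_n^2/4\le\ell^2/16+C\log n$. Hence $2\rho_n\le\ell+O(1)$.

For the lower bound, let $\psi_R(x)=R^2/4-x^2/2$ for $|x|\le R/2$, and $\psi_R(x)=(R-|x|)_+^2/2$ otherwise. Then $\psi_R\in\mathcal B(R)$, and the laws $P_{\pm\psi_R,1}$ have affinity at least $e^{-2R}$. For each $1\le j\le J=\lfloor\ell/2\rfloor$, use $\lfloor c_02^{-j}n/\log n\rfloor$ of these bumps with $2R=\ell-j$.

Put $\gamma_j=(\ell-j)^2/(16\kappa(n'b)^2)$ and abbreviate $H=H(\hat{\mathsf M},\mathsf M)$. Since $e^{-\ell}=\log n/n$, Lemma 8 gives
$$\mathbb P(H<\gamma_j)\le n^{-1}+\exp\{-c(e/2)^j\}.$$
Also $\gamma_j-\gamma_{j+1}\le C\gamma_1/\ell$. Therefore
$$\mathbb EH\ge\gamma_1-\sum_{j<J}(\gamma_j-\gamma_{j+1})\mathbb P(H<\gamma_j)-\gamma_J\mathbb P(H<\gamma_J)\ge\gamma_1(1-C/\ell).$$
This yields $2\rho_n\ge\ell-O(1)$. ∎

## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 3

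For a bounded continuous function $\phi$ of the data,
$$P_\theta\phi=e^{-\int\lambda}\sum_{m\ge0}\frac1{m!}\int\phi\big(\{(x_i,g(x_i))\}_{i\le m}\big)\prod_{i\le m}\lambda(x_i)\,dx.$$
This is continuous in $\theta$, because tensor powers preserve bounded weak\* convergence and the series converges uniformly.

The priors on $\Theta_\pm$ form compact convex sets. The minimax theorem of Sion (1958), applied with continuous $\phi$ taking values in $[0,1]$, gives
$$\inf_\phi\sup_{P_\pm}\{P_+(1-\phi)+P_-\phi\}=\sup_{P_\pm}\inf_\phi\{P_+(1-\phi)+P_-\phi\}=\sup_{P_\pm}|P_+\wedge P_-|.$$
The last equality holds because bounded continuous functions are dense in $L_1(P_++P_-)$. Choose $\phi$ for which the supremum on the left is at most $2\alpha$, and threshold it at $1/2$. ∎

### 4.2. Proof of Lemma 4

Take $T=L$, $S=[-L,L]^{d-1}$ and $K=1+\epsilon$, with $L$ chosen so that $L|S|=1$. Fix a smooth $\phi\ge0$ supported in $[-L,L]^d$, with $\|\nabla^2\phi\|\le1$ and $\phi\ge c$ on $[-L/2,L/2]^d$. Let $P_\pm$ be the law of the data for $\lambda=1$ and $g=\pm p+\epsilon U\phi$, where $U$ is uniform on $[-1,1]$. These are mixtures for the block.

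The two laws agree on the event that no design point has $t>0$, which has probability $e^{-1}$.

For small $\epsilon$, the set $\{0<p\le\epsilon\phi/2\}$ has volume at least $c\sqrt\epsilon$. With probability at least $e^{-2}c\sqrt\epsilon$, the whole design is a single point of this set. The observed value is then uniform on $[\pm p-\epsilon\phi,\pm p+\epsilon\phi]$, and these two uniform laws have affinity at least $1/2$.

Hence $|P_+\wedge P_-|\ge e^{-1}(1+c\sqrt\epsilon)$, and
$$\sigma\ge L\{\log(1+c\sqrt\epsilon)-\epsilon\}.$$
This is positive for a small $\epsilon$ depending only on $d$. ∎

### 4.3. Proof of Lemma 5

All constants in this proof depend only on $d$. If $h\in\mathcal P(R)$ vanishes at $x$ and $|x|<R$, then $x\neq0$, and (3) with $v=0$ gives
$$|\nabla h(x)|\ge\frac{R^2-|x|^2}{2|x|}\ge R-|x|.$$
For $w=L,2L,4L,\dots$ below $R$, partition the shell $\{w<R-|x|\le2w\}$ into cells by a grid of cubes of side $c_1w$. This produces at most $C(R/w)^{d-1}$ cells.

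Suppose that a cell contains a zero $x_*$ of $h$, and put $V=|\nabla h(x_*)|\ge w$. On the ball of radius $w/(2\sqrt d)$ about $x_*$ we have $|\nabla h|\le2V$, and $|\partial_ih|\ge V/(2\sqrt d)$ for some fixed $i$. If $c_1$ is small, the implicit function theorem shows that the zeros in the cube lie on a graph over the whole face orthogonal to direction $i$. The graph stays within $Cw$ of the cube, its gradient is bounded by $C$, and its gradient is $(C/w)$-Lipschitz.

After rescaling by $w$, these graphs lie in a bounded subset of $C^{1,1}$ of a $(d-1)$-dimensional cube. For $\epsilon\le1$, such a set has a uniform $\epsilon$-net of size at most $\exp(C\epsilon^{-(d-1)/2})$ (Kolmogorov and Tikhomirov, 1959). Take $\epsilon=w^{-2d/(d+1)}$ and put $m=w^{d(d-1)/(d+1)}$. We obtain at most $e^{Cm}$ deterministic sets, each of volume at most $C\epsilon w^d=Cm$, such that the zeros of any $h\in\mathcal P(R)$ in the cell lie in one of them.

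Let $E$ be the event that, in every cell, the design lies in one of these sets. Since $\lambda\ge1$, a given cell meets this requirement with probability at most $\exp(-|\text{cell}|+Cm)$. The cells are independent, their volumes add up to $\omega(R-L)^d$, and
$$\sum_w(R/w)^{d-1}w^{d(d-1)/(d+1)}=R^{d-1}\sum_ww^{-(d-1)/(d+1)}\le CL^{-1/3}R^{d-1}.\qquad∎$$

### 4.4. Proof of Lemma 6

We need two tools.

*Extension* (Wells, 1973; see Azagra et al., 2018, Proposition 3.2 and Theorem 3.4). Let $f$ and $G$ be a real function and a vector field on a subset of $\mathbb R^d$. There is a function on $\mathbb R^d$ with 1-Lipschitz gradient whose values and gradients on the subset are $f$ and $G$ if and only if, for all $x,y$ in the subset,

$$f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac14|x-y|^2-\tfrac14|G(x)-G(y)|^2.\tag{7}$$

*Tiling.* Let $\epsilon>0$ be small. For every sufficiently small side length, there are a finite union $S_0\subset\mathbb R^{d-1}$ of disjoint closed cubes of that side and a smooth injection $\varphi:S_0\to\mathbb S^{d-1}$ with these properties:

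- the image misses area at most $\epsilon$;
- the second derivatives of $\varphi$ are bounded in terms of $d$;
- the singular values of $\nabla\varphi$ lie in $(1-\epsilon,1-\epsilon/2)$ or, if we prefer, in $(1+\epsilon/2,1+\epsilon)$.

To obtain them, cut the sphere into small pieces with null boundaries, project each piece to a tangent plane, rescale it, and fill it with slightly separated cubes. Note that $|S_0|=d\omega+O(\epsilon)$.

*Construction.* Fix a block and mixtures for it with affinity $A>0$. Fix $\eta>0$, put $K'=K+\eta$, and choose $\epsilon\le\eta$ with $K(1-\epsilon)^{-2}<K'$. Define
$$r_0=R+\eta-L/K',\qquad R_0=r_0+L.$$
Take a contracting tiling for which the cubes of $R_0S_0$ are congruent to those of $S$, and let
$$\Phi(t,y)=(R_0-t)\varphi(y/R_0),\qquad |t|\le T,\ y\in R_0S_0.$$
Group the cubes into as many batches as possible, identifying each batch with $S$ cube by cube. The number of batches is $N\le R_0^{d-1}|S_0|/|S|$, and $O(1)$ cubes are left over.

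For each batch, draw $(p+u,\lambda)$ independently from the prior that defines $P_+$. Let $\tilde p=p$ for $t\le T$, let $\tilde p''=-1$ on $[T,2T]$, and let $\tilde p$ be constant afterwards. Set
$$f(x)=\frac1{K'}\big\{\tilde p(R_0-|x|)+u(\Phi^{-1}(x))\big\},$$
where the second term is zero off the images of the batches. Use the intensity $\lambda\circ\Phi^{-1}$ on the images of the block windows, and intensity one elsewhere.

Both $u$ and $\nabla u$ vanish on the boundary of each box $[-T,T]\times\text{cube}$. So $f$ has a Lipschitz gradient, and $f$ and $\nabla f$ are bounded uniformly in $R$ and in the draws. Since $\nabla^2\Phi=O(1/R)$,
$$\|\nabla^2f\|\le\frac{K(1-\epsilon)^{-2}+o(1)}{K'}\le1$$
for large $R$. In particular, $(f,\nabla f)$ satisfies (7).

*Filling in the bump.* Keep $(f,\nabla f)$ on $\{|x|\ge r_0\}$, and prescribe the value $R^2/4$ and gradient zero at the origin. We check (7) when one of the two points is the origin.

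For $x=0$ it is immediate for large $R$, since $f$ and $\nabla f$ are bounded. For $y=0$ and $r=|x|$, it reads
$$R^2/4\le f(x)-\tfrac r2\,\partial_rf(x)+r^2/4-|\nabla f(x)|^2/4.$$
This is clear for $r\ge R_0+T$, where $f=0$. At $r=r_0$, the slope condition of the block gives $-\partial_rf\ge L/K'$. Hence $-\partial_rf\ge R+\eta-r$ for all $r\ge r_0$. For $r_0\le r\le R_0+T$, the right side is therefore at least
$$\tfrac14(R+\eta)^2-\tfrac14(R+\eta-r)^2-O(1)=\tfrac14R^2+\tfrac12\eta R-O(1).$$

Thus (7) holds for large $R$, and we obtain an extension in $\mathcal B(R)$. It can be chosen measurably, since the set of extensions is compact and has closed graph as a function of $f$. This defines the plus mixture. For the minus mixture, draw from the prior that defines $P_-$, negate the function, apply the same construction, and negate again.

*The affinity.* For large $R$, the Jacobian $J_\Phi$ is at most one. The data on the image of a block window can be generated from the block data: retain each point with probability $J_\Phi$, map it by $\Phi$, and divide its value by $K'$. This kernel is the same for both signs. So the $N$ images together have affinity at least $A^N$.

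On the rest of $\{|x|\ge R_0\}$, the two hypotheses coincide. The rest of $\{|x|<R_0\}$ has intensity one and volume at most $\omega r_0^d+(\epsilon L+o(1))R^{d-1}$. Requiring this region to be empty gives
$$\log\operatorname{Aff}(\mathcal B(R))\ge-\omega R^d+R^{d-1}\Big\{d\omega\Big(\frac L{K'}-\eta\Big)-\epsilon L+\frac{|S_0|}{|S|}\log A-o(1)\Big\}.$$
Let $R\to\infty$ and then $\eta\to0$. Taking the supremum over mixtures and blocks proves the lemma. ∎

### 4.5. Proof of Lemma 7

We turn arbitrary mixtures $P_\pm=\int P_\theta\,d\Pi_\pm$ for $\mathcal P(R)$ into mixtures for a block. Fix $L\ge1$ and a small $\eta>0$. All estimates below are uniform in the priors. Let $\nu=P_+\wedge P_-$, which is carried by the set $\mathcal C\subset E$ of (4).

*Step 1: both hypotheses are nearly flat at the rim.* Put $\epsilon=R^{-1/(2d)}$ and $\delta=\epsilon^{1/5}$. Let $\mathcal G$ be the event that every ball of radius $\epsilon R$ inside $\{R\le|x|\le2R\}$ contains a design point. A covering argument gives $P_\theta(\mathcal G^c)\le\exp(-cR^{d-1/2})$ for large $R$. The events $\mathcal G$ and $E$ are independent under each $P_\theta$. Therefore

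$$\nu(\mathcal G^c)\le\pi_{R,L}\exp(-cR^{d-1/2}).\tag{8}$$

Suppose that data in $\mathcal G$ lie on the graphs of $g_+\in\mathcal P(R)$ and $g_-\in-\mathcal P(R)$. Let $h=(g_+-g_-)/2$ and $|x|=R$. The ball of radius $3\epsilon R$ that touches the sphere at $x$ from outside contains two zeros of $h$ that are at least $2\epsilon R$ apart in the direction of $\nabla h(x)$. Taylor's formula gives $|\nabla h(x)|\le C\epsilon R$ and $|h(x)|\le C\epsilon^2R^2$. Hence
$$F_{g_+}(x)+F_{-g_-}(x)=2F_h(x)\le C\epsilon R^2.$$

Both terms on the left are nonnegative by (3), so each is at most $C\epsilon R^2$. Apply (3) again, with $v$ of length $\sqrt\epsilon R$ along the gradient. This gives $|\nabla g_\pm(x)|\le C\sqrt\epsilon R$. The definition of $F$ then gives $|g_\pm(x)|\le C\sqrt\epsilon R^2$.

Call $g$ *tame* if $|g|\le\delta^2R^2$ and $|\nabla g|\le\delta R$ on $\{|x|=R\}$. We have shown that, for large $R$, a function in $\pm\mathcal P(R)$ that is not tame cannot produce data in $\mathcal C\cap\mathcal G$.

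Let a prime denote the marginal law of the data in $\{|x|\ge R-L\}$. These data are independent of $E$ under $P_\theta$. So, as measures and for both signs,

$$(\nu|_{\mathcal G})'\le\pi_{R,L}\int_{\text{tame}}P'_\theta\,d\Pi_\pm.\tag{9}$$

*Step 2: flattening the rim.* Fix an expanding tiling $(S_0,\varphi)$ with parameter $\eta$. Put
$$S=RS_0,\qquad T=\sqrt\delta R,\qquad K=1+3\eta,\qquad \Phi(t,y)=(R-t)\varphi(y/R).$$
For a tame $g\in\mathcal P(R)$, define on $[-T,T]\times S$
$$\tilde g(t,y)=(1-t/R)^{-2}g(\Phi(t,y)).$$
Tameness and $\operatorname{Lip}(\nabla g)\le1$ give
$$|\tilde g|\le C(\delta R+|t|)^2,\qquad|\nabla\tilde g|\le C(\delta R+|t|),\qquad\|\nabla^2\tilde g\|\le(1+\eta)^2+o(1).$$
The factor $(1-t/R)^{-2}$ converts (3) into the slope condition of a block. Indeed, with $r=R-L$,

$$\partial_t\tilde g(L,y)=\frac{2R^2}{r^3}F_g(\Phi(L,y))\ge\frac{R^2(R^2-r^2)}{2r^3}\ge L.\tag{10}$$

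We use two smooth cutoffs with values in $[0,1]$. Let $\zeta(y)=\zeta_0(y/R)$, where $\zeta_0$ is supported in the interior of $S_0$ and equals one on all but a fraction $\eta$ of $S_0$. Let $\chi(t)$ equal one for $|t|\le\delta R$ and zero for $|t|\ge T$. Taking $\chi$ to be a fixed smooth function of $\log(|t|/(\delta R))/\log(1/\delta)$ makes $|t\chi'|+|t^2\chi''|=o(1)$ uniformly. Define
$$g^\flat=p+\zeta\chi\,(\tilde g-p).$$

The Hessian of $g^\flat$ is a convex combination of those of $p$ and $\tilde g$, plus terms in which a cutoff is differentiated. Terms containing a derivative of $\zeta$ are $O(T/R)=o(1)$. The remaining terms are $o(1)$ because $|\tilde g-p|\le Ct^2$ and $|\nabla(\tilde g-p)|\le C|t|$ wherever $\chi$ varies. So $\operatorname{Lip}(\nabla g^\flat)\le K$ for large $R$.

Since $\delta R\to\infty$, we have $\chi=1$ near $t=L$. By (10), $g^\flat$ belongs to the class $\mathcal F$ of the block $(L,T,K,S)$. For tame $g\in-\mathcal P(R)$, put $g^\flat=-(-g)^\flat$.

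*Step 3: transferring the data.* Let $\Omega=[-T,L]\times S$ and
$$Z=\{(t,y)\in\Omega:t>0,\ \zeta(y)<1\},\qquad\text{so that }|Z|\le\eta L|S|.$$
On $\Omega\setminus Z$, either $p=0$ or $\zeta\chi=1$. There $g^\flat=\zeta\chi(1-t/R)^{-2}g\circ\Phi$ for both signs. Define $\lambda^\flat=\lambda\circ\Phi$ on $\Omega\setminus Z$ and $\lambda^\flat=1$ on $Z$.

For large $R$ we have $J_\Phi\ge1$ on $\Omega$. Consider the kernel that pulls back the points in $\Phi(\Omega\setminus Z)$, retains each with probability $1/J_\Phi$, and multiplies its value by $\zeta\chi(1-t/R)^{-2}$. This kernel does not depend on $\theta$ or on the sign. It maps $P'_\theta$ to $P_{g^\flat,\lambda^\flat}$ conditioned on $Z$ being empty, which is at most $e^{|Z|}P_{g^\flat,\lambda^\flat}$.

Apply the kernel to (9), and complete the two subprobability priors arbitrarily. By (2),
$$\nu(\mathcal G)\le\pi_{R,L}\,e^{|Z|}\operatorname{Aff}(\mathcal F)\le\pi_{R,L}\exp\{|S|(\eta L+\sigma-L/K)\}.$$
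Together with (8), this bounds the upper limit in the lemma by
$$d\omega L+CL^{-1/3}+|S_0|(\eta L+\sigma-L/K).$$
As $\eta\to0$, this tends to $d\omega\sigma+CL^{-1/3}$. Finally let $L\to\infty$. ∎

### 4.6. Proof of Lemma 8

By Federer (1959, Theorem 4.18), a closed $C^1$ submanifold has reach at least $\kappa$ if and only if

$$\operatorname{dist}(q'-q,T_q\mathsf M)\le\frac{|q'-q|^2}{2\kappa}\qquad\text{for all }q,q'\in\mathsf M.\tag{11}$$

*The prior.* Choose coordinates in which $\mathsf M_0$ contains a small open disc $\mathbb D\subset\mathbb R^d\times\{0\}$. Let $\mathbb D'$ be the concentric closed disc of half the radius, and put $a=(n'b)^{-1/d}$. If $c_0$ is small, $\mathbb D'$ contains $N$ disjoint balls with centers $z_i$ and radii $2aR_i$.

Draw independent uniform signs. Given the signs, draw the pairs $(g_i,\lambda_i)$ independently from the priors that define the corresponding $P^i_\pm$. Obtain $\mathsf M$ from $\mathsf M_0$ by replacing $\mathbb D$ with the graph, in the $(d+1)$st coordinate, of
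$$x\mapsto\frac{a^2}{\kappa}\sum_ig_i\Big(\frac{x-z_i}a\Big).$$

This function has a $(1/\kappa)$-Lipschitz gradient, so (11) holds for two points of the graph. It also holds for two points of $\mathsf M_0\setminus\mathbb D'$. In the remaining case, one point lies over $\mathbb D'$ and the other lies in $\mathsf M_0\setminus\mathbb D$, so their distance is bounded below. For such points $\mathsf M_0$ satisfies (11) with a fixed margin, while the perturbation tends to zero in $C^1$. Hence $\mathsf M\in\mathcal M(\kappa)$ for large $n$.

Give $Q$ the density $b\lambda_i((x-z_i)/a)$ on the graph over the $i$th ball. On the rest of $\mathsf M$, which is a deterministic set, use the constant density that makes the total mass one. By (A), this constant lies in $[b,B]$ if $\mathbb D$ is small enough.

*Accurate estimation reveals the signs.* Put $\gamma_i=a^2R_i^2/(4\kappa)$. One of the two points $(z_i,\pm\gamma_i,0)$ belongs to $\mathsf M$, and the tangent plane there is horizontal. By (11), the other point is at distance $2\gamma_i$ from $\mathsf M$. So if $H(\hat{\mathsf M},\mathsf M)<a^2R^2/(4\kappa)$, choosing the point nearer to $\hat{\mathsf M}$ recovers every sign with $R_i\ge R$.

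*The signs cannot all be recovered.* Give the statistician a Poisson process with intensity $n'Q$. Outside an event of probability at most $1/n$, it has between $n$ and $2n$ points, and a random selection from it is a sample of size $n$.

Over the $i$th ball, the rescaled design has intensity $\lambda_iJ_i$, where $J_i=(1+a^2|\nabla g_i|^2/\kappa^2)^{1/2}$. For large $n$,
$$P_{g_i,\lambda_iJ_i}\ge e^{-\int\lambda_i(J_i-1)}P_{g_i,\lambda_i}\ge\tfrac12P_{g_i,\lambda_i}.$$
So the Bayes error for the $i$th sign, based on the data over its ball, is at least $A_i/4$. The balls are independent. Any randomized rule based on them alone therefore recovers all the required signs with probability at most $\prod_{i:R_i\ge R}(1-A_i/4)$.

The remaining observations are the first $N_0$ terms of an independent sequence that is uniform on a fixed set. Only $N_0$ carries information, and a union bound over $N_0\in\{0,\dots,2n\}$ costs a factor of at most $3n$. If $P^i_\pm=P_{\pm g_i,1}$, then $N_0$ is independent of the signs and of the data over the balls, so no union bound is needed. ∎

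### 4.7. Proof of Lemma 9

*Charts.* Tangent planes of $\mathsf M\in\mathcal M(\kappa)$ at nearby points $q,q'$ make an angle of at most $C|q-q'|$. This follows from Lieutier and Wintraecken (2026, Theorem 4) and Boissonnat et al. (2019, Theorem 1).

Let $r$ be small, let $q\in\mathsf M$, and let the $d$-plane $\mathsf T$ make an angle of at most $r$ with $T_q\mathsf M$. Then the part of $\mathsf M$ in the cylinder
$$\{q+x+y:x\in\mathsf T,\ y\in\mathsf T^\perp,\ |x|\le r,\ |y|\le r\}$$
is the graph of a function $f$ over the whole disc, with $f(0)=0$ and $\|\nabla f\|\le Cr$. Indeed, tangents and chords in the cylinder make angles $O(r)$ with $\mathsf T$, so the projection is an injective local diffeomorphism. Its image is open and closed in the disc because $|y|=O(r^2)$.

In particular, balls of small radius $r$ centered on $\mathsf M$ have $Q$-mass at least $cr^d$. Moreover, (11) gives
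$$|f(x')-f(x)-\nabla f(x)(x'-x)|\le(1+Cr^2)\frac{|x'-x|^2}{2\kappa}.$$
For each unit vector $e$, the function $\langle e,f\rangle$ is thus semiconvex and semiconcave with constant $(1+Cr^2)/\kappa$. Hence $\operatorname{Lip}(\nabla f)\le(1+Cr^2)/\kappa$.

*Choosing the charts.* Reserve $\lfloor n/\log n\rfloor$ observations as a pilot sample, and let $n_1$ be the number that remain. Put
$$a=(n_1b)^{-1/d},\qquad\tau=a\Lambda/4,\qquad r=a\Lambda^3,\qquad\kappa'=\kappa(1-1/\log n).$$
The pilot sample is $\tau/10$-dense in $\mathsf M$, except with probability at most $C\tau^{-d}\exp(-c\Lambda^d/\log n)=O(n^{-3})$.

Choose a maximal $\tau$-separated set $q_1,\dots,q_m$ of pilot points. Then $m\le Cn\Lambda^{-d}$. Let $\mathsf T_i$ be the first plane in a fixed dense sequence such that all pilot points within $\tau$ of $q_i$ are within $\tau^2/\kappa$ of $q_i+\mathsf T_i$. Such a plane exists by (11).

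Suppose that the pilot sample is dense, and let $\alpha$ be the sine of the largest angle between $\mathsf T_i$ and $T_{q_i}\mathsf M$. For every unit $v\in T_{q_i}\mathsf M$, some pilot point lies within $\tau/10+O(\tau^2)$ of $q_i+\tau v/2$. That point is within $O(\tau^2)$ of both planes through $q_i$. Therefore $\alpha\tau/2\le\alpha\tau/10+O(\tau^2)$, and $\alpha=O(\tau)$.

The cylinder of radius $r$ at $(q_i,\mathsf T_i)$ thus carries a graph $f_i$. For large $n$, the function $g_i(x)=\kappa'a^{-2}f_i(ax)$ satisfies the constraints in $\Theta_n$.

*Comparison with a Poisson design.* Condition on a dense pilot sample. For $\pi\le1/2$, the $\mathrm{Bin}(n_1,\pi)$ probabilities are at most $C$ times the $\mathrm{Poi}(n_1\pi)$ probabilities. Indeed, their ratio at $j$ is
$$\frac{\mathbb P\{\mathrm{Poi}(n_1(1-\pi))=n_1-j\}}{\mathbb P\{\mathrm{Poi}(n_1)=n_1\}}\le C.$$
So the law of the remaining observations in the $i$th cylinder, after rescaling, is at most $CP_{g_i,\lambda}$ for some $\lambda$ with $1\le\lambda\le\beta(1+Cr^2)$.

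On designs with at most $1/r$ points, the likelihood ratio of $\lambda$ to $\min(\lambda,\beta)$ is at most $(1+Cr^2)^{1/r}\le2$. Larger designs have probability $O(n^{-3})$, because the mean number of points is polylogarithmic in $n$. Applying $\hat g$ in this chart therefore gives an estimate $\hat g_i$ with
$$\mathbb E\Big(\sup_{\mathsf B_\Lambda}|\hat g_i-g_i|-\gamma\Big)_+\le C\mathcal E(\hat g,\gamma)+n^{-2}.$$

*The estimator.* Let $\hat{\mathsf M}$ be the closure of the union of the graphs of the $\hat g_i$ over $\mathsf B_\Lambda$, mapped back to the original coordinates. The corresponding true graphs lie in $\mathsf M$, and they cover it because $a\Lambda=4\tau$. Hence
$$H(\hat{\mathsf M},\mathsf M)\le\frac{a^2}{\kappa'}\max_i\sup_{\mathsf B_\Lambda}|\hat g_i-g_i|.$$
If the pilot sample is not dense, the loss is still bounded by a constant. Altogether,
$$\mathcal R_n\le\frac{a^2}{\kappa'}\Big\{\gamma+Cn\Lambda^{-d}\big(\mathcal E(\hat g,\gamma)+n^{-2}\big)\Big\}+O(n^{-3}).$$
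Multiplying by $\kappa(nb)^{2/d}$ proves the lemma. ∎

### 4.8. Proof of Lemma 10

If $[-2\Lambda,-\Lambda)$ or $(\Lambda,2\Lambda]$ contains fewer than three design points, set $\hat g=0$. This event contributes $O(\Lambda^5e^{-\Lambda})$ to $\mathcal E$, which is negligible. Otherwise, each gap $[a,a+G]$ that meets $[-\Lambda,\Lambda]$ belongs to a string of five consecutive design points in $[-2\Lambda,2\Lambda]$:
$$a-s_1-s_2,\quad a-s_1,\quad a,\quad a+G,\quad a+G+s_3.$$

*The estimator.* Let $m_-$ and $m_+$ be the secant slopes of $g$ on $[a-s_1,a]$ and $[a+G,a+G+s_3]$. Let $w(a)$ be twice the second divided difference at the first three points. Then $w(a)=\int g''(a-t)\,\mu(dt)$, where $\mu$ is a probability measure on $[0,s_1+s_2]$ that depends only on $s_1$ and $s_2$. Put
$$s=\frac{s_1+s_3}2,\qquad\xi=(G+s-\ell)_+,\qquad q(x)=\frac{(x-a)(a+G-x)}{2G}\le\frac G8.$$
On the gap, let $\hat g(x)$ be the linear interpolant of the endpoint values plus
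$$q(x)\{m_--m_++2\xi w(a)\}.$$

Let $k_x$ equal $1$ at both ends of the gap and $-1$ at $x$, and be linear in between. Then $\int|k_x|=G/2$. The integral form of the interpolation error gives $g(x)-\hat g(x)=q(x)V$, where

$$V=\int_a^{a+G}k_xg''+J-2\xi w(a),\qquad|J|\le s.\tag{12}$$

Here $J=g'(a)-m_-+m_+-g'(a+G)$. It follows that
$$|g(x)-\hat g(x)|\le\frac G8\Big(\frac G2+s+2\xi\Big)\le\frac{\ell^2}{16}+\xi(\ell+\xi).\tag{13}$$

*Few positions are bad.* Fix $g$ and the lengths $s_1,s_2,s_3,G$, with $\xi>0$. Call a position $a$ of the string in $[-2\Lambda,2\Lambda]$ *bad* if the error exceeds $\ell^2/16$ somewhere in the gap. With $Y=1+\xi+s_1+s_2+s_3$, we claim that

$$|\{a:a\text{ is bad}\}|\le C\Lambda Y/\ell.\tag{14}$$

We may assume $Y\le c_1\ell$ for a small absolute constant $c_1$, since otherwise (14) is trivial. Then $|G-\ell|\le c_1\ell$.

Let the error exceed $\ell^2/16$ at $x$. We must have $x-a\ge G/4$, since otherwise $q(x)\le3G/32$ and the error is at most $(3/64+O(c_1))\ell^2$. Also
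$$|V|>\frac{\ell^2}{2G}\ge\ell-\frac G2=\frac G2+s-\xi.$$
With $e=V/|V|$, formula (12) gives
$$0\le\int_a^{a+G}\big(|k_x|-k_x\langle e,g''\rangle\big)<\xi-2\xi\langle e,w(a)\rangle\le3\xi.$$
In particular, $\langle e,w(a)\rangle<1/2$. The integrand is nonnegative, $k_x\ge1/2$ on $[a,a+\ell/20]$, and $|g''-e|^2\le2(1-\langle e,g''\rangle)$. We conclude that

$$|w(a)-e|>\tfrac12,\qquad\int_a^{a+\ell/20}|g''-e|^2\le12\xi.\tag{15}$$

Consider an interval of length $\ell/40$ that contains bad positions. Choose one of them, $a_0$, within distance one of their infimum, and let $e_0$ be its unit vector. For any later bad $a$ in the interval, the two ranges of integration in (15) overlap in length at least $\ell/40$. Hence $|e-e_0|^2\ell/40\le48\xi$. For small $c_1$ this gives $|e-e_0|\le1/4$, and so $|w(a)-e_0|\ge1/4$.

On the other hand, Jensen's inequality and (15) give
$$\int_{a_0+s_1+s_2}^{a_0+\ell/40}|w(a)-e_0|^2\,da\le12\xi.$$
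So the bad positions in the interval have measure at most $1+s_1+s_2+192\xi$. Summing over $O(\Lambda/\ell)$ intervals proves (14).

*The expected excess.* In the variables $(a,s_1,s_2,s_3,G)$, strings of five consecutive design points have intensity at most $\beta^5e^{-(s_1+s_2+s_3+G)}$. For $\xi>0$, this equals $\beta^5e^{-\ell-\xi-s-s_2}$. Bound the largest excess over $\ell^2/16$ by the sum of the excesses over all gaps. By (13) and (14), its expectation is at most
$$C\Lambda e^{-\ell}\int_{(0,\infty)^4}\frac{\xi(\ell+\xi)}{\ell}\,Y\,e^{-\xi-s_2-(s_1+s_3)/2}\,d\xi\,ds_1\,ds_2\,ds_3\le C\Lambda e^{-\ell}.\qquad∎$$
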